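# Feldbaum's Theorem and the Hamiltonian Condition for Time Optimal Boundary Control of the Heat Equation in a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of bringing a radial temperature in the unit ball of $\mathbb R^N$, $N\ge1$, exactly to zero in minimal time, for the linear heat equation with a Robin boundary control in $[-1,1]$. Suppose that a bang-bang control reaches zero at time $T$ and that its switching times $t_1<t_2<\cdots$ can accumulate only at $T$. We prove that $\frac1{2\pi(T-t_k)}-k-\frac{2N-3}{8}$ tends to a limit $j\in\mathbb Z\cup\{-\infty\}$, and that the control is time optimal if and only if $j\ge0$. For the optimal control, the Pontryagin multipliers with integrable boundary trace span a space of dimension $j+1$, and one of them satisfies the Hamiltonian condition in normal form. The minimal time is of class $C^1$ on the open dense set of radial initial states where $j=0$, and is not Lipschitz at any other nonzero radial state.

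**Keywords.** Time optimal control, boundary control, point target, switching times, Feldbaum's theorem, normality, minimal time function, Müntz series.

## 1 Introduction

Let $\Omega$ be the unit ball of $\mathbb R^N$ $(N\ge1)$, let $\Gamma$ be its boundary, and let $b>0$. The temperature $y$ is governed by
$$
\frac{\partial y}{\partial t}-\Delta y=0\ \text{ in }\Omega\times(0,T),\qquad \frac{\partial y}{\partial n}+by=v(t)\ \text{ on }\Gamma\times(0,T),\qquad y(0)=y_0, \tag{1}
$$
where $y_0\ne0$ is radial. For $N=1$ this describes a rod with one insulated end. Our subject is the problem
$$
(\mathcal P)\qquad \mathcal T(y_0)=\inf\{T>0\mid |v|\le1,\ (y,v)\text{ satisfies (1)},\ y(T)=0\}.
$$

For a controllable linear system of order $n$, with real eigenvalues and a scalar control, the corresponding problem is solved by Feldbaum's theorem [7]. A bang-bang control that reaches the origin is time optimal if and only if it switches at most $n-1$ times.

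The problem for the heat equation goes back to Egorov [5] and Gal'chuk [8]. Bang-bang properties, uniqueness and weak maximum principles have been established in various settings [19, 15, 14, 22]. Switching points have been studied mostly for terminal tracking costs. They are finite in number for the supremum norm [9], whereas Christof [2] constructed an $L^2$ target for which they are not. See [4] for reachable targets, and [16] for numerical evidence of oscillations in null controls of minimal norm.

A second question concerns the optimality condition for $T$. Raymond and Zidani [18] expressed it through a Hamiltonian functional, for semilinear equations with boundary controls and constraint sets with nonempty interior or finite codimension. A point target is not of this kind. Moreover, the condition gives the sensitivity of the optimal time only if the multiplier $\nu$ of the cost is nonzero. Sufficient conditions for this are given in [1] for certain convex targets. In finite dimension, the case $\nu=0$ is tied to the failure of Lipschitz continuity of the minimal time [3].

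We settle both questions for $(\mathcal P)$. The switching times of the optimal control satisfy
$$
\frac1{2\pi(T-t_k)}=k+j+\frac{2N-3}{8}+O(1/k),\qquad j\in\{0,1,2,\dots\}. \tag{2}
$$
Conversely, every bang-bang control that reaches zero and satisfies (2) is optimal (Theorem 2.1). The decisive information is in the constant term: $j$ plays the role of the number of unused switchings in Feldbaum's theorem. It determines the number of independent multipliers, one of which is always normal (Theorem 2.2). It also determines whether $\mathcal T$ is differentiable (Theorem 2.3). To our knowledge, this criterion and these consequences are new.

Section 3 reduces $(\mathcal P)$ to a moment problem. In Section 4 we compare exponential sums with a Jacobi theta function, using the classical zero counting for Chebyshev systems [11]. This locates the threshold $j=0$. In Section 5 we show that $j$ is an integer. There a control with values $\pm1$ is encoded, through its Cauchy transform, by a function of modulus one on the real axis. This device comes from the Markov moment problem [12] and from the theory of signals with a spectral gap [13]. The angle $\pi/4$ that governs the analysis is familiar from the reachable space of the heat equation [10]. The main results are proved in Section 6.

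## 2 Assumptions. Main results

### 2.1 Assumptions

Let $X$ be the space of radial functions in $L^2(\Omega)$ (even functions if $N=1$), with scalar product $(\cdot,\cdot)$. We assume throughout:

**(A1)** $\Omega$ is the unit ball of $\mathbb R^N$, $N\geq 1$, and $b>0$.

**(A2)** $y_0\in X\setminus\{0\}$.

Let $0<\lambda_1<\lambda_2<\cdots$ be the eigenvalues of $-\Delta$ on $X$ with the homogeneous Robin condition. Let $e_n$ be the normalized eigenfunctions, and $\gamma_n=\int_\Gamma e_n$. The numbers $\sqrt{\lambda_n}$ are the positive roots of $\rho J_{N/2}(\rho)=bJ_{N/2-1}(\rho)$. The asymptotics of Bessel functions [23] give
$$
\lambda_n=\pi^2(n+\beta)^2+O(1) \tag{3}
$$
with $\beta=(N-5)/4$, and $0<\inf|\gamma_n|\le\sup|\gamma_n|<\infty$. We set
$$
\alpha=\beta+\frac78=\frac{2N-3}8,\qquad \theta(w)=\frac1{2w}-\pi\alpha .
$$

A pair $(v,T)$ is *admissible* if $|v|\le1$ and $y(T)=0$. It is *bang-bang* if $v$ takes only the values $\pm1$ and switches finitely often in $[0,T']$ for each $T'<T$.

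### 2.2 Statement of the main results

**Theorem 2.1.** *Under (A1)–(A2), $(\mathcal P)$ has a unique solution, and it is bang-bang. Every admissible bang-bang pair $(v,T)$ has infinitely many switching times $0<t_1<t_2<\cdots$, and its* index
$$
j=\lim_{k\to\infty}\Big(\frac1{2\pi(T-t_k)}-k-\alpha\Big)
$$
*exists in $\mathbb Z\cup\{-\infty\}$. If $j$ is finite, the rate of convergence is $O(1/k)$. The pair is optimal if and only if $j\ge0$.*

We write $j(y_0)$ for the index of the optimal pair. A *multiplier* for an admissible pair $(v,T)$ is a nonzero solution $p\in C([0,T);X)$ of
$$
-\frac{\partial p}{\partial t}-\Delta p=0\ \text{ in }\Omega\times(0,T),\qquad \frac{\partial p}{\partial n}+bp=0\ \text{ on }\Gamma\times(0,T), \tag{4}
$$
such that $t\mapsto\int_\Gamma p(t)$ belongs to $L^1(0,T)$ and
$$
v(t)\int_\Gamma p(t)=\min_{|z|\le1}\ z\int_\Gamma p(t)\quad\text{for a.e. }t .
$$
No terminal value is prescribed for $p$. The Hamiltonian functional of [18] becomes
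$$
\mathcal H(y,v,p,\nu)=\nu+\int_\Gamma p\,(v-by)-\int_\Omega\nabla y\cdot\nabla p .
$$

**Theorem 2.2.** *Under (A1)–(A2), let $(\bar v,\bar T)$ be the optimal pair, $\bar y$ its state and $j$ its index.*

*i) The multipliers span a space of dimension $j+1$.*

*ii) For each multiplier $p$ there is $c\in\mathbb R$ such that*
$$
\int_\Gamma p(\bar T-s)=c\,s\sin\theta(s)+O(s^{3/2})\qquad(s\downarrow0),
$$
$$
\mathcal H(\bar y(t),\bar v(t),p(t),\nu)=0\quad\text{for a.e. }t\in(0,\bar T),\qquad\text{with }\nu=|c|/4 .
$$

*iii) There is always a multiplier with $\nu=1$. There is one with $\nu=0$ if and only if $j\ge1$.*

**Theorem 2.3.** *Under (A1), the set $\{y_0\in X\setminus\{0\}\mid j(y_0)=0\}$ is open and dense in $X$. On this set $\mathcal T$ is of class $C^1$ and $\nabla\mathcal T(y_0)=p(0)$, where $p$ is the unique multiplier with $\nu=1$. If $j=j(y_0)\ge1$, there is $\kappa>0$ such that*
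$$
\mathcal T((1+\epsilon)y_0)-\mathcal T(y_0)\ge\kappa\,\epsilon^{1/(2j+1)}\quad\text{for all small }\epsilon>0. \tag{5}
$$

**Remark 2.1.** Along an optimal trajectory, $j(\bar y(t))=j(y_0)+k$ for $t_k\le t<t_{k+1}$. So every index $j\ge0$ occurs. The sets $\{j\ge1\}\supset\{j\ge2\}\supset\cdots$ correspond to the nested switching surfaces of the finite dimensional synthesis.

**Remark 2.2.** Allowing controls $v(x,t)$ does not change the solution. The spherical mean of an admissible control is admissible, and a mean equal to $\pm1$ forces $v$ to be constant on $\Gamma$.

**Remark 2.3.** We do not prove an upper bound matching (5). Nonradial data, unequal control bounds and semilinear equations are not treated.

## 3 State equation. Adjoint state

We use the remaining time $s=T-t$ and put $u(s)=-v(T-s)$. Since $\frac d{dt}(y,e_n)=-\lambda_n(y,e_n)+\gamma_nv$, the condition $y(T)=0$ reads
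$$
\int_0^Tu(s)e^{-\lambda_ns}\,ds=d_n:=\gamma_n^{-1}(y_0,e_n)e^{-\lambda_nT},\qquad n\ge1. \tag{6}
$$
Let $\mathcal E$ be the space of real series $\phi(s)=\sum a_ne^{-\lambda_ns}$ that converge for all $s>0$, and let $\mathcal E^1=\mathcal E\cap L^1(0,\infty)$. The formulas
$$
p(t)=\sum_n a_n\gamma_n^{-1}e^{-\lambda_n(T-t)}e_n,\qquad \phi(s)=\int_\Gamma p(T-s)
$$
identify $\mathcal E$ with the solutions of (4) in $C([0,T);X)$. Multipliers correspond to the nonzero $\phi\in\mathcal E^1$ with $u\phi=|\phi|$ a.e. on $(0,T)$, and we use the same word for these.

We rely on the following classical estimate [20, 6].

**Lemma 3.1.** *Let $(\lambda_n)$ be strictly increasing and satisfy (3) for some real $\beta$. For $0\le s'<s''$ and $\epsilon>0$ there is $C$ such that every finite sum $\phi=\sum a_ne^{-\lambda_ns}$ satisfies $|a_n|\le Ce^{(s'+\epsilon)\lambda_n}\|\phi\|_{L^1(s',s'')}$ for all $n$.*

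Finite sums are dense in $\mathcal E^1$: translate, then truncate. Hence the estimate holds in $\mathcal E^1$, and also in $\mathcal E$ if $s'>0$. It yields a compactness property. A sequence in $\mathcal E$ that is bounded in $L^1_{loc}(0,\tau)$ for some $\tau>0$ has a subsequence converging to an element of $\mathcal E$, coefficientwise and locally uniformly in $\operatorname{Re}s>0$.

Set
$$
\ell_{T,y_0}(\phi)=\sum_n a_nd_n=(y_0,p(0)),\qquad M(T,y_0)=\sup\Big\{\ell_{T,y_0}(\phi)\ \Big|\ \phi\in\mathcal E^1,\ \int_0^T|\phi|\le1\Big\}.
$$
The next duality argument is standard (compare [19, 22]).

**Proposition 3.1.** *$\mathcal T(y_0)$ is the only root of $M(T,y_0)=1$, and it depends continuously on $y_0\ne0$. An admissible pair is optimal if and only if it has a multiplier. The optimal pair exists, is unique and is bang-bang.*

*Proof.* By Lemma 3.1, $M$ is finite. By the Hahn–Banach theorem it is the least $L^\infty$ norm of a solution of (6). Compactness and Fatou's lemma show that the supremum is attained and that $M$ is upper semicontinuous. It is lower semicontinuous, as the supremum of the continuous functions $\ell_{T,y_0}(\phi)/\int_0^T|\phi|$.

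Since $\ell_{T,y_0}(\phi(\cdot+h))=\ell_{T+h,y_0}(\phi)$, translating a maximizer shows that $M$ is strictly decreasing in $T$. It tends to $\infty$ as $T\to0$, because $|d_n|\le TM$. It tends to $0$ as $T\to\infty$, by Lemma 3.1. This proves the first assertion and existence.

For an admissible pair, $\ell_{T,y_0}(\phi)=\int_0^Tu\phi$ on $\mathcal E^1$. So $M=1$ exactly when there is a multiplier $\phi$. Every optimal $u$ then equals $\operatorname{sign}\phi$, and $\phi$ is analytic on $(0,\infty)$. $\square$

We shall say that $u:(0,T)\to\{-1,1\}$ satisfies **(U)** if it switches finitely often in $[\epsilon,T)$ for each $\epsilon>0$, and if for some $K_0>0$ and $\tau\in(0,T]$,
$$
\Big|\int_0^Tu(s)e^{-\lambda_ns}ds\Big|\le K_0e^{-\tau\lambda_n}\qquad(n\ge1).
$$
Admissible bang-bang pairs satisfy (U). The condition is preserved when $u$ is extended to a longer interval with finitely many further switchings.

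## 4 Exponential sums with prescribed zeros

The letters $S=(s_k)_{k\ge1}$, $\bar S$, $Z$ denote sequences that decrease strictly to $0$. We write
$$
\operatorname{off}(S)=\lim_{k\to\infty}\Big(\frac1{2\pi s_k}-k\Big)
$$
when this limit exists in $[-\infty,\infty)$. Adding a point to $S$ lowers the offset by one. Deleting the first term of $S$ gives a sequence denoted by $S^-$.

### 4.1 The canonical series

In this subsection $\Lambda=(\lambda_i)$ is any strictly increasing sequence satisfying (3) for some $\beta$. We use Descartes' rule: a nontrivial real combination of $m$ exponentials has at most $m-1$ real zeros, counted with multiplicity. If it has $m-1$, its coefficients are nonzero and alternate in sign.

Thus there is a unique sum
$$
P_n=P_n^{\Lambda,S}=\sum_{i=1}^{n+1}(-1)^{i-1}c_ie^{-\lambda_is},\qquad c_1=1,
$$
that vanishes at $s_1,\dots,s_n$. These zeros are simple, there are no others, and all $c_i$ are positive.

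**Lemma 4.1.** *a) Suppose that some of the nodes $s_k$ move to the right. Then no $c_i$ decreases, and $|P_n(s)|$ does not decrease at points $s$ to the left of all the moved nodes.*

*b) If every node moves by at most $\epsilon$, then $\log c_i$ changes by at most $(\lambda_i-\lambda_1)\epsilon$.*

*c) $|P_n|\le|P_{n-1}|$ on $[s_n,\infty)$, and each $c_i$ is nondecreasing in $n$.*

*d) If $\lambda_i'\ge\lambda_i$ for all $i$, then $P_n^{\Lambda',S}/P_n^{\Lambda,S}$ is positive and nonincreasing.*

*Proof.* Fix $k\le n$. Let $R$ and $Q$ be the sums with exponents $\lambda_1,\dots,\lambda_n$ and $\lambda_2,\dots,\lambda_{n+1}$ respectively, with first coefficient $1$, that vanish at the $n-1$ nodes other than $s_k$. The ratio $r=R/Q$ is continuous and positive on $\mathbb R$. It is injective, since $R-\kappa Q$ has at most $n$ zeros for each $\kappa$. Hence it increases from $0$ to $\infty$, and
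$$
P_n=R-r(s_k)Q=Q\,\big(r-r(s_k)\big). \tag{7}
$$
This gives a), by moving one node at a time, starting with the largest. With $k=n$ it gives c). Translating all nodes by $\epsilon$ multiplies $c_i$ by $e^{(\lambda_i-\lambda_1)\epsilon}$, so a) implies b).

For d), change one exponent at a time, starting with the largest. Let $\tilde P$ be obtained from $P=P_n$ by raising $\lambda_i$. Then $\tilde P-\kappa P$ involves $n+2$ exponentials, so the positive function $\tilde P/P$ is injective. If $\kappa$ is one of its values, $\tilde P-\kappa P$ has $n+1$ zeros, and its coefficients alternate. The $i$-th coefficient is $(-1)^i\kappa c_i$, so the first is negative. Hence $\tilde P/P<\kappa$ near $+\infty$, and the ratio decreases. $\square$

By c) and compactness, $P_n$ converges to a series $P=P^{\Lambda,S}\in\mathcal E$ with first coefficient $1$. It vanishes on $S$ and satisfies, with $s_0=\infty$,
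$$
(-1)^kP\ge0\ \text{ on }(s_{k+1},s_k),\qquad |P|\le|P_n|\ \text{ on }[s_{n+1},\infty). \tag{8}
$$
Properties a), b) and d) pass to the limit. In particular, uniform convergence of the nodes implies locally uniform convergence of $P$.

We write $f\lesssim g$ if $|f|\le C|g|$ on some interval $(0,\epsilon)$, and $f\asymp g$ if also $g\lesssim f$.

**Lemma 4.2.** *i) If $s_k'=s_k$ for large $k$, then $P^{\Lambda,S'}\asymp P^{\Lambda,S}$.*

*ii) If $\Lambda^-=(\lambda_{i+1})_{i\ge1}$, then $P^{\Lambda^-,S^-}\asymp P^{\Lambda,S}$.*

*iii) If $\lambda_i'-\lambda_i$ is bounded below, then $P^{\Lambda,S}\lesssim P^{\Lambda',S}$.*

*Proof.* In each case we bound a monotone ratio by its value at a fixed point where the limit series involved do not vanish, and let $n\to\infty$.

i) Passing through the sequence $\max(s_k,s_k')$, we may assume that a single node moves from $s_k$ to $s_k'>s_k$. By (7), the ratio of the two sums is $(r(s_k')-r)/(r(s_k)-r)$. On $(0,s_k)$ it is increasing and at least $1$.

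ii) Take $k=1$ in (7), so that $Q\to P^{\Lambda^-,S^-}$ and $R\to P^{\Lambda,S^-}$. On $(0,s_1)$ the ratio $|P_n/Q|=r(s_1)-r$ is decreasing, which gives the lower bound. It is less than $R(\sigma)/Q(\sigma)$ for any $\sigma>s_1$, which gives the upper bound.

iii) Adding $\kappa$ to all exponents multiplies $P_n$ by $e^{-\kappa s}$. Now apply Lemma 4.1 d). $\square$

**Lemma 4.3.** *Suppose that $2\beta\in\mathbb Z$, $\beta\ge-1$, and $1/(2\pi s_k)=k+\beta+\frac12$ for large $k$. Then*
$$
P^{\Lambda,S}\asymp s^{-1/2}\cos\Big(\frac1{2s}-\pi\beta\Big).
$$

*Proof.* By Lemma 4.2 we may assume that $\gamma:=\beta+1\in\{0,\frac12\}$, that $\lambda_i=\pi^2(i+\beta)^2$, and that the formula for $s_k$ holds for all $k$. Poisson summation gives
$$
\vartheta(s):=\sum_{l\in\mathbb Z}(-1)^le^{\pi(l+\gamma)-\pi^2(l+\gamma)^2s}
=\frac2{\sqrt{\pi s}}\sum_{m=1,3,5,\dots}e^{(1-m^2)/(4s)}\cos\Big(m\Big(\frac1{2s}-\pi\gamma\Big)\Big).
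$$
Since $|\cos mx|\le m|\cos x|$ for odd $m$, the function $\vartheta$ has the required behaviour. By Jacobi's triple product, its positive zeros are exactly the $s_k$, and they are simple. It remains to show that $P^{\Lambda,S}$ is a multiple of $\vartheta$.

For $m=2n+2\gamma$, put
$$
f_n(x,s)=\sum_l(-1)^l\binom m{n-l}e^{\pi(l+\gamma)x-\pi^2(l+\gamma)^2s}
=(-1)^ne^{-s\partial_x^2}\Big(2\sinh\frac{\pi x}2\Big)^m .
$$
Laguerre's theorem [17, Part V] states that if a real polynomial $\sum b_lz^l$ has only real zeros, then so does $\sum b_le^{-\kappa l^2}z^l$ for $\kappa>0$. Hence, for $s>0$, the function $f_n(\cdot,s)$ has $m$ real zeros and no other zeros in $|\operatorname{Im}x|<1$.

These zeros are simple. Indeed, at a zero $x_0$ of order $d\ge2$, the functions $h^{-d}f_n(x_0+hz,s-h^2)$ would converge as $h\to0$ to a nonzero multiple of $e^{\partial_z^2}z^d$, which has nonreal zeros.

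By parity, exactly $n$ of the zeros are positive. They tend to $0$ as $s\to0$. They tend to $\infty$ as $s\to\infty$, because $e^{\lambda_1s}f_n$ tends locally uniformly to a nonzero multiple of $1$ or of $\sinh(\pi x/2)$. So each passes through $x=1$, and they do so at distinct times. Therefore $f_n(1,\cdot)$ has $n$ positive zeros $s_1^{(n)}>\dots>s_n^{(n)}$, and it is a multiple of the sum $P_n$ built on these nodes.

Finally, $f_n(1,s)/\binom mn\to\vartheta(s)$. After multiplication by $e^{\lambda_1s}$, the convergence is uniform in each half-plane $\operatorname{Re}s\ge\epsilon$. Hence $\max_{k\le n}|s_k^{(n)}-s_k|\to0$. By Lemma 4.1 b), $\vartheta$ and $P^{\Lambda,S}$ have proportional coefficients. $\square$

### 4.2 Existence and uniqueness

We return to the eigenvalues of Section 2, for which $4\beta\in\mathbb Z$ and $\beta\ge-1$, and write $P^S$ for $P^{\Lambda,S}$.

**Proposition 4.1.** *Let $u$ satisfy (U), and let its switching points form a sequence $S$ with $\operatorname{off}(S)=\alpha$. Then $P^S\in\mathcal E^1$, and one of the series $\phi=\pm P^S$ satisfies $u\phi=|\phi|$ on $(0,T)$.*

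*Proof.* The last assertion follows from (8). Choose $\bar\beta\in\{\beta,\beta+\frac14\}$ with $2\bar\beta\in\mathbb Z$. Then $\alpha-1<\bar\beta+\frac12<\alpha$. So there is a sequence $\bar S$ with $\bar s_k\ge s_k$ for all $k$ and, for large $k$,
$$
\frac1{2\pi\bar s_k}=k+\bar\beta+\frac12,\qquad s_k>\bar s_{k+1}.
$$
By Lemmas 4.2 iii) and 4.3, $\bar P=P^{\bar S}=\sum\bar a_ne^{-\lambda_ns}$ is $O(s^{-1/2})$.

For large $K$, let $\psi_K$ be the canonical series with nodes $s_1,\dots,s_K,\bar s_{K+1},\bar s_{K+2},\dots$. By Lemma 4.1 a), its coefficients are bounded in modulus by the $|\bar a_n|$, and $|\psi_K|\le|\bar P|$ on $(0,s_K)$. On $(s_K,T)$ the product $u\psi_K$ has constant sign. Hence
$$
\int_{s_K}^T|\psi_K|\le\Big|\int_0^Tu\psi_K\Big|+\int_0^{s_K}|\bar P|\le K_0\sum_n|\bar a_n|e^{-\tau\lambda_n}+\int_0^T|\bar P| .
$$
This bound does not depend on $K$. Since $\psi_K\to P^S$, Fatou's lemma concludes the proof. $\square$

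**Proposition 4.2.** *Let $\phi\in\mathcal E$ be $O(s^{-2})$ as $s\to0$. If $\phi$ vanishes on a sequence $S$ with $\operatorname{off}(S)<\beta-\frac34$, then $\phi=0$.*

*Proof.* Choose $\bar\beta\in\{\beta-\frac14,\beta\}$ with $2\bar\beta\in\mathbb Z$. There is a sequence $\bar S$ with $\bar s_k\le s_{k+1}$ for all $k$, and $1/(2\pi\bar s_k)=k+\bar\beta+\frac12$ for large $k$. By Lemmas 4.2 iii) and 4.3, $\bar P=P^{\bar S}$ satisfies
$$
|\bar P'(\bar s_k)|\ge C^{-1}\bar s_k^{-5/2}\quad\text{for large }k. \tag{9}
$$

Let $Z=(z_k)$ be $S$ or $S^-$, so that $z_k\ge\bar s_k$. We claim that $\phi=a_1(\phi)P^Z$, where $a_1$ denotes the first coefficient.

Fix a large $K$. Translate $\phi$, truncate, and subtract a small combination of the first $K$ exponentials. This gives finite sums $\psi$ that tend to $\phi$ pointwise and coefficientwise, vanish at $z_1,\dots,z_K$, and satisfy $|\psi|\le Cs^{-2}$ on $(0,z_1]$ with $C$ independent of $K$.

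Given such a $\psi$, take $n>K$ so large that $\psi$ involves only $\lambda_1,\dots,\lambda_{n+1}$. Let $\Pi$ be the sum $P_n$ with nodes $z_1,\dots,z_K,\bar s_{K+1},\dots,\bar s_n$, and put $\Pi^\sharp=\Pi'+\lambda_1\Pi$. By Lemma 4.1 a) and (8), $|\Pi'(\bar s_k)|\ge|\bar P'(\bar s_k)|$ for $K<k\le n$. In view of (9),
$$
|\psi|<\eta_K|\Pi^\sharp|\ \text{ at all }n\text{ nodes},\qquad \eta_K=C\bar s_K^{1/2}.
$$
The two functions $\eta_K\Pi^\sharp\pm(\psi-a_1(\psi)\Pi)$ involve only the $n$ exponents $\lambda_2,\dots,\lambda_{n+1}$. They alternate in sign at the $n$ nodes and are positive at $z_1$. By Descartes' rule they are positive on $[z_1,\infty)$. Therefore
$$
\int_{z_1}^\infty e^{\lambda_1s}\,|\psi-a_1(\psi)\Pi|\,ds\le\eta_K\int_{z_1}^\infty(e^{\lambda_1s}\Pi)'\,ds=\eta_K .
$$
Let $n\to\infty$, then $\psi\to\phi$, then $K\to\infty$. The claim follows from Fatou's lemma and analyticity.

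Thus $\phi^2=a_1(\phi)^2P^SP^{S^-}$. By (8) this is nonpositive on $(0,s_1)$, so $\phi=0$. $\square$

## 5 Behaviour at the terminal time

We now let the remaining time be a complex number $w$. All statements concern small $|w|$. An estimate holds *inside* an open sector if it holds on each closed subsector. A function is *tempered* if it is $O(|w|^{-m})$ for some $m$. The Phragmén–Lindelöf principle applies to tempered functions in any sector.

The mean value inequality for $\log|F|$ gives the following fact.

$(*)$ If $F$ is holomorphic in a disc of radius $\varrho$ and $|F(w)|\le K|\operatorname{Im}w|^{-m}$ there, then $|F|\le C_mK\varrho^{-m}$ at the centre.

### 5.1 Holomorphic functions in a quadrant

Let $\mathcal Q=\{0<\arg w<\pi/2\}$ and $F^*(w)=\overline{F(i\bar w)}$. We call $(F_1,F_2)$ a *matched pair* if the following hold for some $\omega\in(0,\pi/8)$:

- $F_1$ is continuous and tempered in $0\le\arg w<2\omega$, and holomorphic in the interior.
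- $F_2$ is holomorphic and tempered in $\mathcal Q$, and $F_2^*=F_2$.
- For every real $\mu$, if $F_2=O(|w|^\mu)$ inside $\mathcal Q$, then $F_1-F_2=O(|w|^{\mu+1})$ inside $0<\arg w<2\omega$.

**Lemma 5.1.** *Let $(F_1,F_2)$ be matched, with $F_2=O(|w|^\mu)$ inside $\mathcal Q$. There is a tempered holomorphic function $F=F^*$ in $\mathcal Q$, continuous up to the two sides, such that*
$$
F=F_1+O(|w|^{\mu+1})\ \text{ for }0\le\arg w\le\omega,\qquad F=F_2+O(|w|^{\mu+1})\ \text{ inside }\mathcal Q .
$$

*Proof.* Let $L$ be a short segment issuing from $0$ with argument $\omega$, and set
$$
h(w)=\frac{w^{\mu+3/2}}{2\pi i}\int_L\frac{F_1(z)-F_2(z)}{z^{\mu+3/2}}\,\frac{dz}{z-w}.
$$
The density is $O(|z|^{-1/2})$. So $h=O(|w|^{\mu+1})$ in $\overline{\mathcal Q}\setminus L$; for $w$ close to $L$ one first deforms $L$. The jump of $h$ across $L$ is $F_1-F_2$. Let $\tilde F$ equal $F_1$ for $\arg w<\omega$, $F_1^*$ for $\arg w>\pi/2-\omega$, and $F_2$ in between. Then $F=\tilde F+h+h^*$ has no jumps and has the stated properties. $\square$

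**Lemma 5.2.** *Let $G$ be holomorphic and tempered in $\mathcal Q$ and continuous up to the sides. Suppose that $\operatorname{Im}G=O(|w|^\mu)$ on the sides, where $\mu\notin2\mathbb Z$. Then, inside $\mathcal Q$,*
$$
G=\sum_{2l<\mu}g_lw^{2l}+O(|w|^\mu),
$$
*where the sum is finite and the $g_l$ are real.*

*Proof.* Regard $G$ as a function of $z=w^2$ in an upper half-disc of radius $\epsilon$. Let $n$ be the integer with $n-1<\mu/2<n$. The integral
$$
I(z)=\frac1\pi\int_{-\epsilon}^\epsilon\frac{x^{-n}\operatorname{Im}G(x)}{x-z}\,dx
$$
is $O(|z|^{\mu/2-n})$ inside the half-plane and $O(1/\operatorname{Im}z)$ throughout it. The imaginary part of $z^{-n}G-I$ vanishes on the punctured diameter. This function therefore extends by reflection to a punctured disc. By $(*)$ it has at most a pole at $0$, and its Laurent coefficients are real. $\square$

### 5.2 Saddle point estimates

Let $B(\lambda)=\prod_n\frac{\lambda_n-\lambda}{\lambda_n+\lambda}$, and write $\lambda=\rho^2$. Inside $|\arg z|<\pi/2$ we have, as $z\to\infty$,
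$$
\prod_n(1+z^2/\lambda_n)=Cz^{-2\beta-1}e^z\,(1+O(1/|z|)).
$$
If $\lambda_n=\pi^2(n+\beta)^2$ for $n\ge2$, this follows from Euler's product for the gamma function and Stirling's formula. The perturbation allowed in (3) contributes a constant times $1+O\big(\sum(n^2+|z|^2)^{-1}\big)$.

Take $z=-i\rho$ and $z=\rho$. Inside $0<\arg\rho<\pi/2$ we obtain
$$
B(\rho^2)=e^{i\pi(\beta+1/2)}e^{-(1+i)\rho}\,(1+O(1/|\rho|)). \tag{10}
$$
Put $\rho_*=(1+i)/(2w)$ and $\lambda_*=\rho_*^2=i/(2w^2)$. Then (10) can be written
$$
B(\lambda)e^{\lambda w}=e^{-3i\pi/8}\,e^{-i\theta(w)}\,e^{w(\rho-\rho_*)^2}(1+O(1/|\rho|)). \tag{11}
$$
From (10), its complex conjugate and the Phragmén–Lindelöf principle,
$$
|B(\rho^2)|\le Ce^{-\frac34\operatorname{Re}\rho}\qquad\text{for }|\operatorname{Im}\rho|\le\tfrac14\operatorname{Re}\rho. \tag{12}
$$
Note that $|e^{-i\theta(w)}|=e^{-\operatorname{Im}w/(2|w|^2)}$. Note also that $w\mapsto\lambda_*$ maps $\mathcal Q$ onto the right half-plane and turns $w\mapsto i\bar w$ into complex conjugation.

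Let $\mathcal L$ be the contour formed by the rays $\arg\lambda=\pm\pi/4$, oriented upwards.

**Lemma 5.3.** *Let $V$ be bounded and continuous in $\operatorname{Re}\lambda\ge0$ and holomorphic in the interior. For $0<\arg w<\omega_0$, with $\omega_0$ a small absolute constant, set*
$$
I_1(w)=\int_{1/(4w^2)}^{i\infty}VBe^{\lambda w}\,d\lambda,\qquad I_2(w)=\frac1{2\pi i}\int_{\mathcal L}VB^{-1}e^{-\lambda w}\,d\lambda,
$$
*where the first path ends along the imaginary axis. Then*
$$
|I_1e^{i\theta}|+|I_2e^{-i\theta}|\le C\|V\|_\infty\big(|w|^{-2}+1/\operatorname{Im}w\big). \tag{13}
$$
*If $V=O(|\lambda|^{-\mu/2})$ as $\lambda\to\infty$ inside the half-plane, then inside $0<\arg w<\omega_0$,*
$$
I_1e^{i\theta}=\sqrt{2\pi}\,(2\lambda_*)^{3/4}\big(V(\lambda_*)+O(|w|^{\mu+1})\big), \tag{14}
$$
$$
2iw^{-1}I_2e^{-i\theta}=\sqrt{2/\pi}\,(2\lambda_*)^{5/4}\big(V(\lambda_*)+O(|w|^{\mu+1})\big). \tag{15}
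$$

*Proof.* For $I_1$, follow $\rho=(1+ix)/(2w)$ from $x=0$ to $x_1=\tan(\pi/4+\arg w)>1$. At $x_1$ the point $\lambda$ reaches the imaginary axis, and we continue along that axis.

- For $x\le1/5$, (12) gives $|Be^{\lambda w}e^{i\theta}|\le Ce^{-1/(10|w|)}$ if $\omega_0$ is small.
- For $1/5\le x\le x_1$, (11) applies, with $w(\rho-\rho_*)^2=-(x-1)^2/(4w)$.
- On the imaginary axis $|B|=1$. The integral there is at most $\|V\|_\infty/\operatorname{Im}w$ times the value of $|Be^{\lambda w}|$ at $x_1$.

This proves (13) for $I_1$.

If $\arg w$ stays away from $0$, then $x_1$ stays away from $1$. Everything outside a fixed symmetric neighbourhood of $x=1$ then gives an exponentially small contribution to $I_1e^{i\theta}$. In that neighbourhood, expand $V\,d\lambda/dx$ to first order at $x=1$ and bound the remainder by Cauchy's inequalities. The linear term integrates to zero. Since $d\lambda/dx=e^{3i\pi/4}/(\sqrt2\,w^2)$ at $x=1$, and the Gaussian has integral $2\sqrt{\pi w}$, we obtain (14).

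For $I_2$, rotate the lower ray onto the negative imaginary axis, where it contributes at most $\|V\|_\infty/\operatorname{Im}w$. Replace the upper ray by three pieces.

- The middle piece is $\rho=(x+i)/(2w)$ for $1/x_1\le x\le2$. There (11) gives the same Gaussian, and $d\lambda/dx=e^{i\pi/4}/(\sqrt2\,w^2)$ at $x=1$.
- The first piece joins $0$ to the middle piece along the imaginary $\lambda$-axis. It contributes at most $\|V\|_\infty/\operatorname{Im}w$ times the value of $|B^{-1}e^{-\lambda w}|$ at $x=1/x_1$.
- The last piece is $\rho=x(2+i)/(2w)$ for $x\ge1$. There $\operatorname{Re}\big(w(\rho-\rho_*)^2\big)\ge x^2/(5|w|)$ if $\omega_0$ is small.

The same argument now yields (13) for $I_2$, and (15). $\square$

**Lemma 5.4.** *Every $\phi\in\mathcal E^1$ equals $I_2$ for some $V$ as in Lemma 5.3 that is real on the real axis. Moreover $\phi(s)=O(s^{-2})$.*

*Proof.* For a finite sum take $V=B\sum a_n/(\lambda_n-\lambda)$. Then $I_2=\phi$ by residues. On the imaginary axis, $|V|=|\int_0^\infty\phi e^{\lambda s}ds|\le\|\phi\|_{L^1}$. The same bound holds in the half-plane by the maximum principle. The general case follows by density. The estimate follows from (13) and $(*)$, applied in the disc of centre $s$ and radius $s^2$. $\square$

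**Lemma 5.5.** *For each integer $q$ there is $\chi_q\in\mathcal E$ such that, as $s\downarrow0$,*
$$
\chi_q(s)=s^q\Big(\sin\Big(\theta(s)-\frac{\pi(q-1)}4\Big)+O(s)\Big).
$$

*Proof.* Consider $I_2(s)$ for real $s>0$, with $V=\sqrt{\pi/2}\,(2\lambda+2)^{-(2q+3)/4}$. Replacing $B$ by its partial products gives finite sums, which converge to $I_2$ locally uniformly by dominated convergence. So $I_2\in\mathcal E$.

The two rays give conjugate contributions. Deform the upper one as before, but let the middle piece run over $\frac12\le x\le2$, and join it to $0$ by a straight segment. This is allowed because $V/B$ is holomorphic in the upper half-plane. By the computation leading to (15), the middle and last pieces contribute
$$
\frac1{2i}\,s^q\,e^{i\theta(s)-i\pi(q-1)/4}\,(1+O(s)).
$$

On the straight segment, $\arg\rho=\arctan2$ and $|\rho|\le\sqrt5/(4s)$. There $|B^{-1}|\le Ce^{-|\rho|/\sqrt5}$, while $|e^{-\lambda s'}|\le e^{3|\rho|/(4\sqrt5)}$ for $0\le s'\le s$. By Taylor's formula for $e^{-\lambda s}$, this contribution has an asymptotic expansion in nonnegative integer powers of $s$. We remove its terms of degree at most $q$, together with their conjugates, by subtracting a finite exponential sum. $\square$

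### 5.3 Switching times

**Theorem 5.1.** *Let $u$ satisfy (U). Its switching points form an infinite sequence $S$, and $j=\operatorname{off}(S)-\alpha$ exists in $\mathbb Z\cup\{-\infty\}$. There are $C,r_0>0$, depending only on $(\lambda_n)$, $K_0$, $\tau$ and an upper bound for $T$, such that*
$$
j\le\frac1{2\pi s_k}-k-\alpha+Cs_k\qquad\text{whenever }s_k<r_0. \tag{16}
$$
*If $j$ is finite, there is a function $\tilde\theta=\theta+O(|w|)$, holomorphic in a sector around the positive axis and real on that axis, such that the small $s_k$ are exactly the small positive zeros of $\sin\tilde\theta$.*

*Proof.* **Step 1. The Cauchy transform.** By Lemma 3.1 and the Hahn–Banach theorem, there is a bounded function supported in $(\tau/2,\tau)$ with the same moments as $u$. Subtract it from $u$ and call the result $\tilde u$. The entire function $U(\lambda)=\int_0^T\tilde ue^{-\lambda s}ds$ vanishes at every $\lambda_n$. Hence $V=U/B$ is bounded by $\|\tilde u\|_{L^1}$ in the right half-plane. It is real on the real axis.

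For $\operatorname{Im}w>0$ we have $1/(s-w)=\int_0^{i\infty}e^{-\lambda(s-w)}d\lambda$. So the integral $I_1$ of Lemma 5.3 is
$$
I_1(w)=\int_0^T\frac{\tilde u(s)}{s-w}\,ds-g(w),\qquad g(w)=\int_0^{1/(4w^2)}Ue^{\lambda w}\,d\lambda .
$$
The function $g$ is holomorphic, and real for real $w$. By (12), its integrand is $O(e^{-\operatorname{Re}\rho/4})$ on the straight path. Hence $g=\int_0^\infty U\,d\lambda+O(|w|)$, and so $|\operatorname{Im}I_1|\le\pi+O(|w|)$.

Put $\Theta=\tanh(I_1/4)$. It is holomorphic and satisfies $|\Theta|\le C\min(1,|I_1|)$. Between switching points, $\operatorname{Im}I_1$ has boundary values $\pm\pi$, so that $|\Theta|=1$ and $\Theta\ne\pm1$. At a switching point, $\operatorname{Re}I_1$ tends to $+\infty$ or to $-\infty$. Thus $\Theta$ is continuous up to the positive axis, has modulus one there, and equals $\pm1$ exactly at the switching points. By reflection it is analytic across the axis.

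Set
$$
F_1=\Theta e^{i\theta},\qquad F_2=\tfrac14\sqrt{2\pi}\,(2\lambda_*)^{3/4}V(\lambda_*).
$$
For $\operatorname{Im}w\le|w|^2$ the function $F_1$ is bounded, and otherwise it is $O(|w|^{-2})$ by (13). Inside the sector, $I_1$ is exponentially small and $\Theta=\frac14I_1(1+O(|I_1|^2))$. By (14), the pair $(F_1,F_2)$ is matched. Moreover $|F_1|=1$ on the positive axis.

**Step 2. Monotonicity of the phase.** Suppose that $F_2=O(|w|^\mu)$ inside $\mathcal Q$. The function $F$ of Lemma 5.1 satisfies $|F|=1+O(|w|^{\mu+1})$ on both sides of $\mathcal Q$. By the Phragmén–Lindelöf principle, $F$, and hence $F_2$, is $O(|w|^{\min(0,\mu+1)})$ inside $\mathcal Q$. Starting from $\mu=-3/2$, we reach $\mu=0$ in two steps.

From now on $F$ is the function associated with $\mu=0$, so that $|F|=1+O(|w|)$ on the sides. The same principle, applied to $F\exp(-Ce^{-i\pi/4}w)$, gives $\log|F|\le C|w|$ in $\mathcal Q$. Hence $\log|F_1|\le C|w|$ for $0\le\arg w\le\omega$, while $\log|F_1|=0$ on the axis.

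Compare $\log|F_1|$ with the harmonic measure of the arc in a half-disc centred at $s$, of radius proportional to $s$. This gives $\log|F_1(s+i\eta)|\le C\eta$ for small $\eta>0$. Write $F_1(s)=e^{i\delta(s)}$. The Cauchy–Riemann equations yield
$$
\delta'(s)\ge-C\qquad(0<s<r_0). \tag{17}
$$
All constants so far depend only on the quantities listed in the statement.

By (17), $\delta_0=\delta(0^+)$ exists in $[-\infty,\infty)$, and $\delta_0\le\delta(s)+Cs$. After reducing $r_0$, the function $\theta-\delta$ increases strictly to $+\infty$ as $s\downarrow0$. Since $\Theta=e^{-i(\theta-\delta)}$, there are infinitely many switching points, and for some integer $k_0$,
$$
\frac1{2\pi s_k}-k-\alpha=k_0+\frac{\delta(s_k)}\pi\qquad(s_k<r_0).
$$
Thus $j=k_0+\delta_0/\pi$ exists and (16) holds.

**Step 3. The index is an integer.** Suppose that $\delta_0$ is finite. The bounded function $F$ tends to $e^{i\delta_0}$ along one side of $\mathcal Q$. Since $F=F^*$, it tends to $e^{-i\delta_0}$ along the other. Lindelöf's theorem [21, §5.64] states that in this situation the two limits coincide and the convergence is uniform in the sector. Therefore $\delta_0\in\pi\mathbb Z$, and $j\in\mathbb Z$.

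The function $G=i\log(e^{-i\delta_0}F)$ tends to $0$, and $\operatorname{Im}G=O(|w|)$ on the sides. By Lemma 5.2, $G=O(|w|)$ inside $\mathcal Q$. So the bounded function $G_1=i\log(e^{-i\delta_0}F_1)$ is $O(|w|)$ on the ray $\arg w=\omega$. On the axis it equals $\delta_0-\delta$, which is real. By reflection and the Phragmén–Lindelöf principle, $G_1=O(|w|)$ for $|\arg w|\le\omega$. Take $\tilde\theta=\theta+G_1$. $\square$

### 5.4 Series vanishing at the switching times

**Theorem 5.2.** *Let $u$ satisfy (U) with $j$ finite, and let $\mathcal Z$ be the space of those $\phi\in\mathcal E^1$ that vanish on $S$. For every $\phi\in\mathcal Z$, the expansion*
$$
\phi(w)=w^{1+4m}\,\sin\tilde\theta(w)\,\big(c_m(\phi)+O(|w|^{1/2})\big),\qquad c_m(\phi)\in\mathbb R, \tag{18}
$$
*holds with $m=0$ in a sector around the positive axis. If it holds for some $m$ with $c_m(\phi)=0$, then it holds for $m+1$.*

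*Proof.* Take $V$ from Lemma 5.4, and set
$$
F_1=\frac{\phi}{w\sin\tilde\theta},\qquad F_2=\sqrt{2/\pi}\,(2\lambda_*)^{5/4}V(\lambda_*).
$$
In a smaller sector, $\tilde\theta-\theta$ has a bounded derivative, so that
$$
\operatorname{Im}\tilde\theta=-\operatorname{Im}w\,\Big(\frac1{2|w|^2}+O(1)\Big).
$$
The zeros of $\sin\tilde\theta$ are therefore real and simple. Hence $F_1$ is holomorphic, and it is real on the axis. It is tempered, by (13), the inequality $|\sin\tilde\theta|\ge\sinh|\operatorname{Im}\tilde\theta|$ and $(*)$. Inside the upper half of the sector, $2i\sin\tilde\theta=e^{i\theta}(1+O(|w|))$. By (15), the pair $(F_1,F_2)$ is matched.

Suppose that $F_2=O(|w|^\mu)$ inside $\mathcal Q$, with $\mu\in\frac12+\mathbb Z$. This is true for $\mu=-5/2$. The function $F$ of Lemma 5.1 has imaginary part $O(|w|^{\mu+1})$ on both sides, so Lemma 5.2 applies. Since $F=F^*$, only powers of $w^4$ occur in its expansion. Consequently, inside $\mathcal Q$:

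- if $\mu+\frac12\notin4\mathbb Z$, then $F_2=O(|w|^{\mu+1})$;
- if $\mu+\frac12=4m$, then $F_2=c_mw^{4m}+O(|w|^{4m+1/2})$ with $c_m$ real.

Iteration gives the second alternative with $m=0$, and then with $m+1$ whenever $c_m=0$. The same expansion holds for $F_1$ on a ray inside the sector. Reflection and the Phragmén–Lindelöf principle extend it to a sector around the axis. $\square$

Cauchy's inequalities in discs of radius $s^2$ show that (18) implies
$$
\phi^{(i)}(s)=O(s^{1+4m-2i})\quad(i\ge0),\qquad \phi'(s)=-\tfrac12s^{4m-1}\big(c_m\cos\theta(s)+o(1)\big). \tag{19}
$$

The last result of this section limits how fast a series with given zeros can decay.

**Proposition 5.1.** *Let $q\ge-2$ and $l$ be integers. Let $\phi\in\mathcal E\setminus\{0\}$ be $O(s^q)$ and vanish on a sequence $S$ with $\operatorname{off}(S)=\alpha+\frac{q-1}4+l$. Then $l\ge0$.*

*Proof.* We argue by induction on $q$. If $q=-2$ and $l\le-1$, then $\operatorname{off}(S)\le\beta-\frac78$, which contradicts Proposition 4.2.

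Let $q>-2$ and $\chi=\chi_{q-1}$. By Lemma 5.5,
$$
\chi(s_k)=s_k^{q-1}\big(\sin\pi(k+l+\tfrac14)+o(1)\big).
$$
These values alternate in sign for $k\ge K$, say. So both functions $\phi\pm\epsilon\chi$ vanish in each interval $(s_{k+1},s_k)$ with $k\ge K$.

Now let $k\le K$ and let $\epsilon$ be small. If $\chi(s_k)=0$, both functions vanish at $s_k$. Otherwise $|\phi/\chi|$ takes the value $\epsilon$ on each side of $s_k$, close to $s_k$. The two functions therefore have at least $2K-1$ zeros in $(s_K,\infty)$ between them. One of them, $\psi$, has at least $K$.

Thus $\psi$ vanishes on a sequence $S'$ with $s_k'\in(s_k,s_{k-1})$ for $k>K$. Since $\psi=\pm\epsilon\chi+O(s^q)$, it is nonzero and $O(s^{q-1})$, and Lemma 5.5 forces $\operatorname{off}(S')=\operatorname{off}(S)-\frac14$. The induction hypothesis gives $l\ge0$. $\square$

## 6 Proofs of the main results

### 6.1 Proof of Theorem 2.1

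The first assertion is contained in Proposition 3.1. The existence and the values of the index, and the rate $O(1/k)$, follow from Theorem 5.1.

Suppose that the pair is optimal, and let $\phi$ be a multiplier. It vanishes on $S$ and is $O(s^{-2})$ by Lemma 5.4. Proposition 4.2 shows that $j>-\infty$. Theorem 5.2 then gives $\phi=O(s)$, and Proposition 5.1 with $q=1$ gives $j\ge0$.

Conversely, suppose that $j\ge0$. Extend $u$ beyond $T$ with exactly $j$ further switchings. The extension satisfies (U), and its switching points have offset $\alpha$. Proposition 4.1 provides a nonzero $\phi\in\mathcal E^1$ with $u\phi=|\phi|$. By Proposition 3.1 the pair is optimal. $\square$

### 6.2 Proof of Theorem 2.2

We omit the bars.

**Step 1. Dimension.** If $\phi\in\mathcal Z$ has $c_0=\dots=c_j=0$, then $\phi=O(s^{5+4j})$, and so $\phi=0$ by Proposition 5.1. Each $c_m$ is linear on the common kernel of the preceding ones. Hence $\dim\mathcal Z\le j+1$.

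Choose distinct points $\sigma_0,\dots,\sigma_j>T$. For each $i$, the construction in §6.1 gives a multiplier $\phi_i$ that vanishes on $S\cup\{\sigma_l:l\ne i\}$. This sequence has offset $\alpha$. Proposition 5.1 with $q=1$ shows that $\phi_i(\sigma_i)\ne0$. So the $\phi_i$ are linearly independent, which proves i). Proposition 5.1 with $q=5$ shows that $c_0(\phi_i)\ne0$.

**Step 2. The fastest decaying multiplier.** Since $\dim\mathcal Z=j+1$, there is a nonzero $\phi_*\in\mathcal Z$ with $c_0=\dots=c_{j-1}=0$. By Step 1, $c_j(\phi_*)\ne0$. By Proposition 5.1 with $q=1+4j$, the series $\phi_*$ has no positive zero outside $S$.

By Rolle's theorem, $\phi_*'$ vanishes in $(s_1,\infty)$ and in each $(s_{k+1},s_k)$. By (19), these zeros have offset $\alpha+j-\frac12$. Proposition 5.1 with $q=4j-1$ shows that $\phi_*'$ has no further positive zero. So all the $s_k$ are simple zeros of $\phi_*$, and one of $\pm\phi_*$ is a multiplier.

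**Step 3. The Hamiltonian.** Let $\phi$ be a multiplier, $p$ the corresponding solution of (4), and $c=c_0(\phi)$. The expansion in ii) follows from (18). For $0<h<t<T$ and $\sigma=T-t$, put
$$
D(h)=\int_0^\sigma\big(|\phi(s+h)|-u(s)\phi(s+h)\big)\,ds .
$$
By (6), applied with initial state $y(t)$, we have $\int_0^\sigma u\,\phi(\cdot+h)=(y(t),p(t-h))$, including for $h=0$. Hence
$$
D(h)=\int_\sigma^{\sigma+h}|\phi|-\int_0^h|\phi|+\big(y(t),p(t)-p(t-h)\big),
$$
and therefore
$$
\lim_{h\downarrow0}\frac{D(h)}h=|\phi(T-t)|+\big(y(t),\partial_tp(t)\big). \tag{20}
$$
By (4) and Green's formula, the right side equals $\nu-\mathcal H(y(t),v(t),p(t),\nu)$ for a.e. $t$ and any $\nu$.

We compute the same limit directly. Write $s=x\sqrt h$ and fix a large $A$. Since $\phi=O(s)$, the range $x<1/A$ contributes $O(h/A^2)$. For $x>A$, the integrand vanishes outside the intervals $(s_k-h,s_k)$, on which it is at most $Ch/s_k$ by (19). This range contributes at most
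$$
Ch^2\sum_{s_k>A\sqrt h}\frac1{s_k}=O(h/A^2).
$$

For $1/A\le x\le A$ we have, uniformly,
$$
\phi(s+h)=c\sqrt h\,x\,\sin\Big(\tilde\theta(s)-\frac1{2x^2}\Big)+o(\sqrt h).
$$
If $c\ne0$, then also $u(s)=\operatorname{sign}(c\sin\tilde\theta(s))$. The phase $\tilde\theta(x\sqrt h)=\frac1{2x\sqrt h}-\pi\alpha+o(1)$ becomes equidistributed modulo $2\pi$ as $h\to0$. The mean over $z$ of $|\sin(z-\xi)|-\sin(z-\xi)\operatorname{sign}\sin z$ is $\frac2\pi(1-\cos\xi)$. Letting $h\to0$ and then $A\to\infty$, we obtain
$$
\lim_{h\downarrow0}\frac{D(h)}h=\frac{2|c|}\pi\int_0^\infty x\Big(1-\cos\frac1{2x^2}\Big)dx=\frac{|c|}4 . \tag{21}
$$
This proves ii).

A positive multiple of $\phi_0$ has $\nu=1$. If $j=0$, every multiplier is a positive multiple of $\phi_0$. If $j\ge1$, the multiplier of Step 2 has $\nu=0$. This proves iii). $\square$

### 6.3 Proof of Theorem 2.3

**Step 1. Openness.** Let $y^n\to y_0\ne0$. The optimal times converge. Every weak-star limit point of the optimal controls $u_n$, extended by zero, is optimal for $y_0$ and so equals $u$. Since $|u|=1$, the convergence holds in $L^1$.

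The $u_n$ satisfy (U) with common constants. Fix a large $k$. For large $n$, the control $u_n$ switches near each of $s_1,\dots,s_k$. So it has a switching point of rank at least $k$ that tends to $s_k$. By (16),
$$
\limsup_n j(y^n)\le\frac1{2\pi s_k}-k-\alpha+Cs_k .
$$
Letting $k\to\infty$ shows that $j$ is upper semicontinuous. As its values are nonnegative integers, $\{j=0\}$ is open.

**Step 2. Density.** Let $T=\mathcal T(y_0)$. The function $M(T,\cdot)$ is a continuous norm on the separable space $X$. By Mazur's theorem it is Gâteaux differentiable on a dense set. By homogeneity there are points of differentiability $y^n\to y_0$ with $M(T,y^n)=1$.

Each multiplier for $y^n$ with $\int_0^T|\phi|=1$ gives a subgradient $p(0)$ of this norm at $y^n$, and $p(0)$ determines $\phi$. So the normalized multiplier is unique, and $j(y^n)=0$ by Theorem 2.2 i).

**Step 3. Differentiability.** Let $j(y_0)=0$, and let $\phi$ be the multiplier with $\int_0^T|\phi|=1$. For $\hat y$ near $y_0$, let $\hat T=\mathcal T(\hat y)$ and let $\hat\phi$ be its normalized multiplier. As $\hat y\to y_0$, any limit point $\psi$ of $\hat\phi$ satisfies $\ell_{T,y_0}(\psi)=1\ge\int_0^T|\psi|$, and hence equals $\phi$. So $\hat\phi\to\phi$ locally uniformly.

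Put $J_\psi(T,y)=\ell_{T,y}(\psi)-\int_0^T|\psi|$. Then
$$
J_\phi(\hat T,\hat y)\le0=J_\phi(T,y_0),\qquad J_{\hat\phi}(T,y_0)\le0=J_{\hat\phi}(\hat T,\hat y).
$$
The functions $J_\psi$ are of class $C^1$ in $(T,y)$. By Lemma 3.1, their derivatives are jointly continuous in $(\psi,T,y)$ under the above convergence. At $(T,y_0)$ we have $\nabla_yJ_\phi=p(0)$. Letting $t\to0$ in (20)–(21) gives $\partial_TJ_\phi=-\nu$, and $\nu>0$ by Theorem 2.2. The two inequalities yield
$$
(p(0),\hat y-y_0)-\nu(\hat T-T)=o\big(\|\hat y-y_0\|+|\hat T-T|\big).
$$
Hence $\mathcal T$ is Fréchet differentiable at $y_0$, with gradient $p(0)/\nu$. This gradient is continuous on $\{j=0\}$ because $\hat\phi\to\phi$.

**Step 4. Proof of (5).** Let $j\ge1$, and let $\phi$ be the multiplier of §6.2, Step 2. For small $h>0$, put
$$
\psi=\sum_{i=0}^{2j}\frac{(-h)^i}{i!}\,\phi^{(i)} .
$$
By (19), $\psi\in\mathcal E^1$ and $\int_0^{2\sqrt h}|\psi|\le Ch^{2j+1}$. By Taylor's formula,
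$$
|\psi(s+h)-\phi(s)|\le Ch^{2j+1}/s\qquad(0<s<T).
$$

The function $|\psi(s+h)|-u(s)\psi(s+h)$ is therefore at most $Ch^{2j+1}/s$, and it vanishes unless $|\phi(s)|\le Ch^{2j+1}/s$. By (18), for small $s\ge\sqrt h$ the last inequality requires $|\sin\tilde\theta(s)|\le Ch/s^2$. This holds on a fraction $O(h/s^2)$ of each interval between switching points. Since $\ell_{T+h,y_0}(\psi)=\int_0^Tu\,\psi(\cdot+h)$, we obtain
$$
\int_0^{T+h}|\psi|-\ell_{T+h,y_0}(\psi)\le Ch^{2j+1}\Big(1+\int_{\sqrt h}^\infty\frac h{s^3}\,ds\Big)\le Ch^{2j+1}.
$$
As $\int_0^{T+h}|\psi|\to\int_0^T|\phi|>0$, it follows that $M(T+h,y_0)\ge1-Ch^{2j+1}$.

Finally take $h=\mathcal T((1+\epsilon)y_0)-T$, which is positive and tends to $0$ with $\epsilon$. Then $M(T+h,y_0)=1/(1+\epsilon)$, and (5) follows. $\square$
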